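# An Anchored Incremental Delayed Subgradient Method with Rate $O(1/N)$ for Large Nonsmooth Convex–Concave Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the saddle-point problem for a sum of $m$ nonsmooth convex–concave functions on compact convex sets of diameter at most $D$ and total dimension $d$, with subgradients bounded by $B$. We assume that $m\ge(2d)^{C_0}$ for a large absolute constant $C_0$, and we count only calls to a first-order oracle for the components. For $N\le m^{1/50}$, we give a randomized method that makes $O(mN)$ calls and, with probability at least $9/10$, attains duality gap $O(BD\sqrt m/N)$. Stochastic subgradient descent–ascent gives $O(BD\sqrt{m/N})$ at the same cost. All but $m^{0.96}$ of the calls are delayed subgradients, in which a player's own variable stays at one anchor chosen by the method and only the opponent's variable is current. For larger $N$, the ellipsoid method attains the same bound. We also prove that no randomized method improves the gap bound by more than a constant factor when each player's dimension is at least $C_N\log m$, where $C_N$ depends only on $N$.

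**Keywords:** delay; incremental method; minimax problem; oracle complexity; variance reduction

## 1. Introduction

We consider the problem

$$\min_{u\in\mathcal X}\max_{v\in\mathcal Y}F(u,v),\qquad F=\sum_{i=1}^mF_i,\tag{1}$$

where each $F_i:\mathbb R^p\times\mathbb R^r\to\mathbb R$ is convex–concave and possibly nonsmooth, and $\mathcal X,\mathcal Y$ are compact and convex. We put $d=p+r$. Let $B$ bound the partial subgradients of the components, and let $D$ bound the two diameters.

Feesantia, Arunrat and Nimana [1] introduced the incremental delayed subgradient method (IDSM) for (1), building on [2–4]. In cycle $k$, component $i$ contributes

$$\widetilde\nabla_uF_i(u[k-\tau_i^k],v[k])\qquad\text{and}\qquad\widetilde\nabla_vF_i(u[k],v[k-\mu_i^k]).\tag{2}$$

Each player's own argument is stale, in order to save computation, while the opponent's argument is current. For bounded delays and a small constant step $\gamma$, their Theorems 2 and 3 bound the error after $N$ cycles by $O(D^2/(\gamma N)+B^2m^3\gamma^{1-a})$, with $a\in(0,1)$. This is at best of order $m^{3/2}N^{-1/2}$. Their Theorem 4 gives convergence to the saddle value for diminishing steps. They leave the choice of delays as a question for further research.

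Better bounds are known for other methods. The table lists the number of component calls used to reach duality gap $\epsilon\,mBD$.

| Method | Additional requirement | Calls |
|---|---|---|
| IDSM, as analyzed in [1] | bounded delays | $m^2\epsilon^{-2}$ at best |
| Subgradient method [3] | none | $m\epsilon^{-2}$ |
| Stochastic subgradient method [5] | none | $\epsilon^{-2}$ |
| Cutting-plane methods (see [6]) | none | $md\log(1/\epsilon)$ at best |
| Variance reduction [7–10] | gradients are $O(B/D)$-Lipschitz | $m+\sqrt m/\epsilon$ |
| This paper | $m\ge(2d)^{C_0}$ | $m+\sqrt m/\epsilon$ |

For nonsmooth components and a first-order oracle, the best earlier bound we know is the smaller of the third and fourth entries. Related complexity results concern smooth components [10,11] or proximal oracles [11,12]. The recent works [13,14] study delays imposed on the feedback. Here, delays are chosen by the method.

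In this work, we show that a large nonsmooth sum can be solved at the rate previously available for smooth sums. For example, at $\epsilon=(md)^{-1/2}$ the earlier bounds give at best $md$ calls, whereas ours gives $O(m\sqrt d)$. The rate $m^{3/2}N^{-1/2}$ of [1] becomes $m^{1/2}N^{-1}$, and it holds for the duality gap as well as the function value.

The reason is geometric. A small subsample locates a center of the set of approximate saddle points. On a region around this center that contains all relevant deviations, the components are nearly bi-affine on average. The subsample accounts for the remaining nonlinearity. The bi-affine parts can be read from the delayed subgradients (2), with the own variable frozen at the center.

Several ingredients come from earlier work. Correcting a subsampled objective with information from the full sum is the idea of [15], and of [16] for smooth saddle problems. Our inner iteration combines Tseng's splitting [17] with the variance reduction of [8,9]. Lemma 3 is a quantitative analogue of strict complementarity [18], and our lower bound adapts pointer chasing [19]. The new steps are the localization of a nonsmooth sum to a nearly bi-affine one and the construction of a norm in which no dimension factor is lost.

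Section 2 collects the tools we use. Section 3 presents the method and proves its rate. Section 4 gives matrix games on which this rate is optimal, and Section 5 concludes.

## 2. Preliminaries

Write $z=(u,v)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For a convex–concave function $\phi$, define

$$\Phi_\phi(z,z')=\phi(u,v')-\phi(u',v),\qquad \operatorname{Gap}_\phi(z)=\max_{z'\in\mathcal Z}\Phi_\phi(z,z').$$

The function $\Phi_\phi$ is antisymmetric, convex in $z$ and concave in $z'$. If $z^*$ is a saddle point with value $\phi^*$, then

$$\Phi_\phi(z,z^*)\ge0,\qquad|\phi(z)-\phi^*|\le\operatorname{Gap}_\phi(z)\qquad(z\in\mathcal Z).$$

An *oracle call* specifies $i$ and $z\in\mathcal Z$. It returns $F_i(z)$ and fixed selections of a subgradient $\widetilde\nabla_uF_i(z)$ and a supergradient $\widetilde\nabla_vF_i(z)$. The sets $\mathcal X,\mathcal Y$ are known, and operations other than oracle calls are not counted. Passing to affine hulls, we may assume that both sets have nonempty interior.

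We use two classical consequences of the ellipsoid method. Put $\rho=2d^{3/2}$.

**Lemma 1.**

*(i) [6] Let $\phi$ be convex–concave on a product of known convex bodies of total dimension at most $d$. Suppose that $\xi=(\widetilde\nabla_u\phi,-\widetilde\nabla_v\phi)$ satisfies $|\langle\xi(z),z-z'\rangle|\le V$ on this product. For $\delta\in(0,1/2)$, a point with gap at most $\delta V$ can be found from $O(d^2\log(2d/\delta))$ evaluations of $\xi$.*

*(ii) Let $\varphi:\mathcal Z\to[-2,2]$ be continuous and convex, let $\theta\in(0,1)$, and suppose that a point $z_1$ with $\varphi(z_1)\le t-\theta/2$ is known. Then one can find a point $c$ and an origin-centered ellipsoid $E$ such that*

$$c+E\subset\{z\in\mathcal Z:\varphi(z)\le t\}\subset c+\rho E.$$

*This takes $(d\log(2/\theta))^{O(1)}$ evaluations of $\varphi$, each to accuracy $\exp(-(d\log(2/\theta))^{O(1)})$.*

Part (ii) follows from [20, Sections 4.3–4.4 and Theorem 4.6.1]. That result rounds a convex body, given by a weak membership oracle and inner and outer balls, with ratio $\sqrt d(d+1)$ in oracle-polynomial time. To apply it, change coordinates so that $\mathcal Z$ lies between concentric balls of radii $1$ and $d$. The sublevel set contains $(1-\theta/8)z_1+(\theta/8)\mathcal Z$. By convexity, a point with $\varphi\le t+\delta$ is within $O(d\delta/\theta)$ of the sublevel set. Approximate values therefore decide weak membership. We call $(c,E)$ a *rounding* of the set.

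Throughout Sections 2 and 3, the letter $\kappa$ denotes a quantity bounded by $(d\log m)^{O(1)}$, which may change from line to line. Only finitely many such bounds occur.

**Lemma 2.** *Let $X_1,\dots,X_m$ be $\kappa$-Lipschitz functions on a subset of a ball of radius $\kappa$ in $\mathbb R^d$. Suppose that $|X_i|\le\kappa$ and $\frac1m\sum_iX_i^2\le\sigma^2$ on this subset. Draw $n\le m$ indices independently and uniformly. With probability at least $1-1/m$, the sample average and the full average differ everywhere by at most $\kappa(\sigma/\sqrt n+1/n)$.*

*Proof.* Apply Bernstein's inequality at each point of a $1/m$-net of size at most $(3\kappa m)^d$, and take a union bound. Lipschitz continuity extends the estimate to the whole set. ∎

## 3. Anchored Incremental Delayed Subgradient Method

**Assumption 1.** *The sets $\mathcal X,\mathcal Y$ have diameter at most $D$. The partial subgradients returned on $\mathcal Z$ have norm at most $B$. Moreover, $m\ge(2d)^{C_0}$.*

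We take the absolute constant $C_0\ge200$ large enough that every $\kappa$ below is at most $m^{1/50}$. We rescale so that $B=D=1$, and subtract constants so that all $F_i$ vanish at a common point of $\mathcal Z$. Put $f=F/m$.

Fix an integer $1\le N\le m^{1/50}$, and set

$$\varepsilon=\frac1{N\sqrt m},\qquad\theta=m^{-1/3},\qquad n=\lceil m^{3/4}\rceil,\qquad\Lambda=46\rho^3,\qquad L=5\sqrt d\,\Lambda,$$

$$\lambda=\tfrac12m^{1/3},\qquad\alpha=m^{-1/2},\qquad J=\lceil m^{1/6}\rceil,\qquad b=\lceil10m^{5/6}\rceil.$$

These choices give

$$\kappa/\sqrt n\le\theta,\qquad\kappa\sqrt{\theta/n}\le\varepsilon,\qquad\kappa/n\le\varepsilon,\qquad\kappa\theta\le1.\tag{3}$$

The method first chooses an anchor $c=(c_u,c_v)$ and an invertible matrix $S=\operatorname{diag}(S_u,S_v)$. It then works in the *anchor coordinates* $z=(h,k)$, with

$$\phi_i(z)=F_i(c+Sz),\qquad\mathcal D=\{z:c+Sz\in\mathcal Z\}.$$

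In these coordinates, the delayed subgradients are

$$G_i(h,k)=\big(\widetilde\nabla_h\phi_i(0,k),\,-\widetilde\nabla_k\phi_i(h,0)\big).\tag{4}$$

Let $e_l$ denote the coordinate vectors, and let $M_i$ be the matrix with columns $\widetilde\nabla_h\phi_i(0,e_l)-\widetilde\nabla_h\phi_i(0,0)$. Define

$$K_iz=(M_ik,-M_i^{\mathsf T}h),\qquad A_i(z)=G_i(0)+K_iz,$$

$$\Gamma_i(z)=G_i(0)+L\big(G_i(z/L)-G_i(0)\big).$$

Evaluating $A_i$ takes $O(d)$ delayed calls, whereas evaluating $\Gamma_i$ takes $O(1)$.

A *sample* is a list of independent uniform indices. A bar denotes the average over all $m$ components, and a hat denotes the average over the sample $I$ drawn below. Given a snapshot $w$, we use the estimator

$$\mathcal G_w(y)=\bar\Gamma(w)+\frac1b\sum_{i\in\mathcal B}\big(\Gamma_i(y)-\Gamma_i(w)\big)-\frac1n\sum_{i\in\mathcal C}\big(\Gamma_i(y)-A_i(y)\big)-\hat A(y).\tag{5}$$

At each evaluation, $\mathcal B$ and $\mathcal C$ are new independent samples of sizes $b$ and $n$.

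---

**Algorithm 1** (Anchored incremental delayed subgradient method)

**Anchor.** Draw a sample $I_0$ of size $n$, and let $g$ be the average of its components. Let $c$ be the center of a rounding of $\{\operatorname{Gap}_g\le\theta\}$. Compute a rounding $(c',E)$ of

$$\mathcal K=\{z\in\mathcal Z:\Phi_g(z,c)\le5\theta\}.$$

Choose $S_u,S_v$ to map the Euclidean unit balls onto the two coordinate projections of $E/(23\rho^2)$. Pass to anchor coordinates.

**Norm.** Draw an independent sample $I$ of size $n$. Put

$$H_0=S^{\mathsf T}S+\Lambda^{-2}\mathrm{Id},\qquad H=H_0+\frac1n\sum_{i\in I}K_i^{\mathsf T}H_0^{-1}K_i.$$

Write $|z|^2=z^{\mathsf T}Hz$ and $|\xi|_*^2=\xi^{\mathsf T}H^{-1}\xi$. Set

$$\mathcal Q=\{(h,k)\in\mathcal D:|(h,0)|\le5,\ |(0,k)|\le5\}.$$

**Iterative step.** Start with $x_1=w=0$. For $j=1,\dots,NJ$:

1. Compute $\xi_j'=\mathcal G_w(x_j)$.
2. Find $y_j\in\mathcal Q$ such that, for all $z\in\mathcal Q$,
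$$\Phi_{\hat\phi}(y_j,z)+\big\langle\xi_j'+\lambda^{-1}H(y_j-x_j)+\alpha H(y_j-w),\,y_j-z\big\rangle\le\varepsilon.\tag{6}$$
3. Compute $\xi_j=\mathcal G_w(y_j)$. Let $x_{j+1}$ be the $|\cdot|$-projection of $y_j-\lambda H^{-1}(\xi_j-\xi_j')$ onto $\mathcal Q$.
4. If $J$ divides $j$, replace $w$ by the average of $y_{j-J+1},\dots,y_j$.

**Output.** Let $y^\circ$ be the average of all $y_j$, and put $s=2602\varepsilon/(3\theta)$. Return $z_{\rm out}=c+(1-s)Sy^\circ$.

---

**Remark 1.** The pair (4) is (2) with the stale iterates equal to $c_u$ and $c_v$. Components outside $I_0$ and $I$ are accessed only in this way, and their function values are never used. Unlike the IDSM, Algorithm 1 samples components at random and stores $d\times d$ matrices.

### 3.1. Technical Lemmata

We first show that $\mathcal K$ is nearly symmetric about the anchor. Let $\mathcal K_h,\mathcal K_k$ be its two projections in anchor coordinates. We keep the names $f$, $g$ and $\mathcal K$ after changing coordinates.

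**Lemma 3.** *Each of $\mathcal K_h,\mathcal K_k$ contains the Euclidean unit ball and lies in the ball of radius $\Lambda$. Moreover, $\|S\|\le1$, and*

$$g(h,0)-g(0,0)\le6\theta\quad(h\in\mathcal K_h),\qquad g(0,0)-g(0,k)\le6\theta\quad(k\in\mathcal K_k).\tag{7}$$

*Proof.* We argue in the original coordinates. Write $\Phi=\Phi_g$ and $\mathcal S=\{\operatorname{Gap}_g\le\theta\}$. For $y\in\mathcal S$, the rounding shows that $y^-:=c-(y-c)/\rho$ also belongs to $\mathcal S$.

Fix $z\in\mathcal K$. For $y\in\mathcal S$, we have $c=(y+\rho y^-)/(1+\rho)$ and $\Phi(z,y^-)\ge-\theta$. Concavity gives

$$\Phi(z,y)\le(1+\rho)\Phi(z,c)+\rho\theta\le a\theta,\qquad a:=11\rho.$$

Now let $y\in\mathcal Z\setminus\mathcal S$, let $z^*$ be a saddle point of $g$, and put $t=\theta/\operatorname{Gap}_g(y)$. The point $ty+(1-t)z^*$ lies in $\mathcal S$. Since $\Phi(z,z^*)\ge0$, concavity gives $t\Phi(z,y)\le a\theta$. Thus, for every $y\in\mathcal Z$,

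$$\Phi(z,y)\le a\theta+a\operatorname{Gap}_g(y)=a\theta-a\min_{x\in\mathcal Z}\Phi(x,y).$$

By the minimax theorem, there is $x\in\mathcal Z$ such that

$$\Phi(z,y)+a\Phi(x,y)\le a\theta\qquad\text{for all }y\in\mathcal Z.$$

By convexity, $z_1=(z+ax)/(1+a)$ lies in $\mathcal S$. Hence $z_1^-\in\mathcal S\subset\mathcal K$. Taking $y=c$ and using $\Phi(z,c)\ge-\theta$ gives $\Phi(x,c)\le2\theta$, so $x\in\mathcal K$ as well. We have the identity

$$-(z-c)=a(x-c)+(1+a)\rho\,(z_1^--c).$$

Its coefficients sum to at most $\rho':=23\rho^2$. Since $\mathcal K$ is convex and contains $c$, it follows that

$$c-(z-c)/\rho'\in\mathcal K\qquad\text{for every }z\in\mathcal K.$$

For $e\in E$, both $c'+e$ and $c-(c'-e-c)/\rho'$ therefore lie in $\mathcal K$. Their convex combination with weights proportional to $1$ and $\rho'$ is $c+2e/(1+\rho')$. Consequently,

$$c+E/\rho'\subset\mathcal K\subset c+2\rho E.$$

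Projecting gives the asserted inclusions, because $\Lambda=2\rho\rho'$. The diameter bounds then give $\|S\|\le1$.

Finally, in anchor coordinates, $(h,k)\in\mathcal K$ satisfies

$$[g(h,0)-g(0,0)]+[g(0,0)-g(0,k)]\le5\theta.$$

Each bracket is at least $-\theta$, since $c\in\mathcal S$. This proves (7). ∎

Next, we show that a convex–concave function that is nearly affine along the two axes is nearly bi-affine. Define

$$\ell_i(h,k)=\phi_i(0)+\langle\widetilde\nabla_h\phi_i(0),h\rangle+\langle\widetilde\nabla_k\phi_i(0),k\rangle+\langle h,M_ik\rangle,\qquad W_i=\phi_i-\ell_i.$$

The remainder $W_i$ is convex–concave. The functions $P_i(h)=W_i(h,0)$ and $Q_i(k)=-W_i(0,k)$ are convex, vanish at $0$, and take values in $[0,2]$. Put

$$\Delta_i=\max_{j,l,\pm}\{P_i(\pm e_j),Q_i(\pm e_l)\},\qquad\omega_i(h,k)=\Delta_i+P_i(h)+Q_i(k).$$

**Lemma 4.** *Let $t\ge1$ and $z=(h,k)\in\mathcal D$, with $\|h\|_1,\|k\|_1\le t$. Then*

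$$|W_i(z)|\le15t^2\omega_i(z),\qquad\|G_i(z)-A_i(z)\|_\infty\le17t^2\omega_i(z).$$

*Proof.* We omit the index $i$. First suppose that $\|h\|_1,\|k\|_1\le1$. Then $P(h),Q(k)\le\Delta$. Convexity and concavity give

$$W(h,k)+W(-h,k)\ge-2\Delta,\qquad W(h,k)+W(h,-k)\le2\Delta.$$

The sum of the four values $W(\pm h,\pm k)$ thus lies in $[-4\Delta,4\Delta]$. Subtracting one pair at a time gives

$$W(h,k)+W(-h,k)\le6\Delta,\qquad W(h,k)+W(h,-k)\ge-6\Delta.$$

By the choice of $M$, zero is a subgradient of $W(\cdot,e_l)$ at $0$. Hence $W(\pm h,e_l)\ge-\Delta$. It follows that $W(h,e_l)\le7\Delta$, and then that $W(h,-e_l)\ge-13\Delta$. Concavity extends the lower bound $-13\Delta$ to all $k$ in the unit $\ell_1$ ball. Therefore $W(h,k)\le15\Delta$, and so $|W|\le15\Delta$ on the product of the unit $\ell_1$ balls.

Now let $\|h\|_1\le t$ and $\|k\|_1\le1$. Convexity and $W(0,k)\le0$ give

$$W(h,k)\ge tW(h/t,k)\ge-15t\Delta.$$

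Applying this to $-k$ and using concavity, we obtain $W(h,k)\le2P(h)+15t\Delta$.

For $\|k\|_1\le t$, concavity and $W(h,0)\ge0$ now give

$$W(h,k)\le tW(h,k/t)\le2tP(h)+15t^2\Delta.\tag{8}$$

Exchanging the players gives $W(h,k)\ge-2tQ(k)-15t^2\Delta$. This proves the first assertion.

The first block of $G(z)-A(z)$ is a subgradient of $W(\cdot,k)$ at $0$. By (8), its $j$th coordinate has absolute value at most

$$\max_\pm W(\pm e_j,k)-W(0,k)\le17t^2\Delta+Q(k).$$

The second block is bounded in the same way. ∎

The last lemma converts a restricted gap bound into a global one.

**Lemma 5.** *Let $0<\delta\le t$ and $\operatorname{Gap}_f(c)\le t$. Suppose that $y\in\mathcal Z$ satisfies $\Phi_f(y,z)\le\delta$ for every $z\in\mathcal Z$ with $\Phi_f(z,c)\le t$. Then, for $s=\delta/t$,*

$$\operatorname{Gap}_f((1-s)y+sc)\le2\delta.$$

*Proof.* By convexity, it suffices to bound the concave function

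$$\chi(z)=(1-s)\Phi_f(y,z)+s\Phi_f(c,z).$$

If $\Phi_f(z,c)\le t$, then $\chi(z)\le\delta+st=2\delta$.

Otherwise, let $z^*$ be a saddle point of $f$. Since $\Phi_f(z^*,c)\le0$, there is a point $z'$ strictly between $z^*$ and $z$ with $\Phi_f(z',c)=t$. Then

$$\chi(z')\le\delta-st=0\le\chi(z^*).$$

Concavity forces $\chi(z)\le0$. ∎

### 3.2. Bounds for the Surrogate Problem

The iterative step solves the convex–concave problem on $\mathcal Q$ with objective

$$\psi=\hat\phi+\bar\ell-\hat\ell.$$

Put $R=\bar A-\hat A$. Expanding the bi-affine terms gives

$$\psi-f=\hat W-\bar W,\qquad\Phi_\psi(y,z)=\Phi_{\hat\phi}(y,z)+\langle R(y),y-z\rangle.\tag{9}$$

Since $H\succeq\Lambda^{-2}\mathrm{Id}$, the set $\mathcal Q$ lies in

$$\mathcal D_L=\{(h,k)\in\mathcal D:\|h\|_1,\|k\|_1\le L\}.$$

In particular, all points used in (5) are feasible. The matrix $H$ is block diagonal, so $|z|^2\le50$ on $\mathcal Q$.

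**Lemma 6.** *With probability at least $19/20$ over $I_0$ and $I$, the following statements hold.*

*(i) $|g-f|\le\theta$ on $\mathcal Z$.*

*(ii) $|\psi-f|\le\theta$ on $\mathcal Q$, and $|\psi-f|\le\varepsilon$ on $\mathcal K_h\times\mathcal K_k$.*

*(iii) $\mathcal K\subset\mathcal Q$.*

*(iv) For $x,y,w\in\mathcal Q$, we have $|R(y)-R(x)|_*\le\theta|y-x|$. Moreover, with expectation over $\mathcal B$ and $\mathcal C$,*

$$\mathbb E\,\mathcal G_w(y)=R(y),\qquad\mathbb E|\mathcal G_w(y)-R(y)|_*^2\le\frac2b|y-w|^2+\frac{\kappa\theta}n.$$

*Proof.* Statement (i) follows from Lemma 2 and (3). Condition on an $I_0$ for which it holds. The anchor, $S$, $\mathcal K$ and $\mathcal D_L$ are then fixed, and $I$ is independent of them.

By (7) and (i), $f(h,0)-f(0,0)\le8\theta$ on $\mathcal K_h$. This set contains the unit ball, so every subgradient of $f(\cdot,0)$ at $0$ has norm at most $8\theta$. Hence $\bar P(h)\le8\theta(1+\Lambda)$ on $\mathcal K_h$. The same bound holds for $\bar Q$ on $\mathcal K_k$. Bounding the maximum in $\Delta_i$ by a sum, and using $\Delta_i\le\omega_i\le6$, we obtain

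$$\frac1m\sum_i\Delta_i^2\le\frac1m\sum_i\omega_i(z)^2\le\kappa\theta\qquad(z\in\mathcal K_h\times\mathcal K_k).\tag{10}$$

The entries of $M_i$ have absolute value at most $2$. Thus $W_i$ is bounded by $\kappa$ and is $\kappa$-Lipschitz on $\mathcal D_L$. Lemma 2 gives $|\hat W-\bar W|\le\kappa/\sqrt n$ there.

On $\mathcal K_h\times\mathcal K_k$, Lemma 4 and (10) bound the mean square of the $W_i$ by $\kappa\theta$. Lemma 2 then gives $|\hat W-\bar W|\le\kappa\sqrt{\theta/n}$ on this set. Statement (ii) follows from (3) and (9).

Let $V_i=K_i^{\mathsf T}H_0^{-1}K_i$. Applying Lemma 2 to each matrix entry gives

$$\|\hat K-\bar K\|\le\theta\Lambda^{-2},\qquad\|\hat V-\bar V\|\le\Lambda^{-2}.\tag{11}$$

The total failure probability of these applications is at most $\kappa/m\le1/20$.

To prove (iii), take $z\in\mathcal K$. The diameter bounds and Lemma 3 give $z^{\mathsf T}H_0z\le4$. Also, $G_i(z)-G_i(0)=S^{\mathsf T}\xi$ for some $\xi$ with $\|\xi\|^2\le8$. The squared $H_0^{-1}$-norm of this vector is therefore at most $8$. By Lemma 4, the vector differs from $K_iz$ by at most $\kappa\omega_i(z)$ in the same norm. Hence (10) gives

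$$z^{\mathsf T}\bar Vz\le16+\kappa\theta\le17.$$

By (11), $z^{\mathsf T}\hat Vz\le19$. Thus $|z|^2\le23$, which proves (iii).

The Lipschitz estimate in (iv) follows from (11) and $H\succeq\Lambda^{-2}\mathrm{Id}$. Unbiasedness follows directly from (5). For the variance, (11) gives $\bar V\preceq H$. Since $H^{-1}\preceq H_0^{-1}$,

$$\frac1m\sum_i|K_i(y-w)|_*^2\le|y-w|^2.$$

Lemma 4, applied at $y/L$ with $t=1$, gives $|\Gamma_i(y)-A_i(y)|_*\le\kappa\Delta_i$ for every $y\in\mathcal Q$. By (10), the two independent sample averages in (5) have variances at most $(2|y-w|^2+\kappa\theta)/b$ and $\kappa\theta/n$. Since $b\ge n$, statement (iv) follows. ∎

**Lemma 7.** *Condition on samples $I_0,I$ for which the statements of Lemma 6 hold. Then*

$$\mathbb E\max_{z\in\mathcal Q}\Phi_\psi(y^\circ,z)\le130\varepsilon.$$

*Proof.* Let $w_j$ be the snapshot used at step $j$. Put

$$\nu_j=\xi_j-R(y_j),\qquad\nu_j'=\xi_j'-R(x_j).$$

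Add $\langle\xi_j-\xi_j',y_j-z\rangle$ to (6). The three-point identity for $|\cdot|^2$ and nonexpansiveness of the projection give, for all $z\in\mathcal Q$,

$$\begin{aligned}\Phi_\psi(y_j,z)\le{}&\varepsilon+\frac{|x_j-z|^2-|x_{j+1}-z|^2-|y_j-x_j|^2}{2\lambda}+\frac\lambda2|\xi_j-\xi_j'|_*^2\\&+\frac\alpha2\big(|w_j-z|^2-|y_j-z|^2-|y_j-w_j|^2\big)-\langle\nu_j,y_j-z\rangle.\end{aligned}\tag{12}$$

We sum over $j$. The terms $|x_j-z|^2-|x_{j+1}-z|^2$ telescope and contribute at most $25/\lambda$. Each new snapshot is the average of the preceding $J$ points $y_j$. By Jensen's inequality, the terms $|w_j-z|^2-|y_j-z|^2$ therefore contribute at most $25\alpha J$.

The $\nu_j$ are martingale differences, and $y_j$ is chosen before the samples that define $\nu_j$. Thus $\mathbb E\langle\nu_j,y_j\rangle=0$, and

$$\mathbb E\max_{z\in\mathcal Q}\Big\langle\sum_j\nu_j,z\Big\rangle\le\frac{25}\lambda+\frac\lambda2\sum_j\mathbb E|\nu_j|_*^2.$$

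Write $\sigma^2=\kappa\theta/n$ for the last term in Lemma 6(iv). That statement yields

$$|\xi_j-\xi_j'|_*^2\le3\big(\theta^2|y_j-x_j|^2+|\nu_j|_*^2+|\nu_j'|_*^2\big),$$

$$\mathbb E|\nu_j|_*^2\le\frac2b\,\mathbb E|y_j-w_j|^2+\sigma^2,$$

$$\mathbb E|\nu_j'|_*^2\le\frac4b\,\mathbb E\big(|y_j-x_j|^2+|y_j-w_j|^2\big)+\sigma^2.$$

After substitution, the coefficients of $\mathbb E|y_j-x_j|^2$ and $\mathbb E|y_j-w_j|^2$ are, respectively,

$$\frac{3\lambda}2\Big(\theta^2+\frac4b\Big)-\frac1{2\lambda}\qquad\text{and}\qquad\frac{10\lambda}b-\frac\alpha2.$$

Both are nonpositive for our parameters. Dividing by $NJ$ and using convexity of $\Phi_\psi(\cdot,z)$, we obtain

$$\mathbb E\max_{z\in\mathcal Q}\Phi_\psi(y^\circ,z)\le\varepsilon+\frac{50}{\lambda NJ}+\frac{25\alpha}N+\frac72\lambda\sigma^2.$$

The last three terms are at most $100\varepsilon$, $25\varepsilon$ and $4\varepsilon$, by the parameter choices and (3). ∎

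### 3.3. Convergence of the Duality Gap and Function Values

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let Assumption 1 hold, and let $1\le N\le m^{1/50}$ be an integer. Algorithm 1 makes at most $C_1mN$ oracle calls, and with probability at least $9/10$,*

$$|F(z_{\rm out})-F^*|\le\operatorname{Gap}_F(z_{\rm out})\le C_1\frac{BD\sqrt m}{N}.$$

*All but $m^{0.96}$ of the calls are delayed subgradients of the form $\widetilde\nabla_uF_i(c_u,v)$ or $\widetilde\nabla_vF_i(u,c_v)$. The remaining calls involve at most $2\lceil m^{3/4}\rceil$ components.*

*Proof.* **Accuracy.** We work in anchor coordinates. By Lemmata 6 and 7 and Markov's inequality, with probability at least $(19/20)^2>9/10$, the statements of Lemma 6 hold and

$$\max_{z\in\mathcal Q}\Phi_\psi(y^\circ,z)\le2600\varepsilon.$$

Put $\delta=2602\varepsilon$. For our choice of $C_0$, we have $\delta\le\theta$.

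Taking $z=0$ and using Lemma 6(ii) gives $\Phi_f(y^\circ,0)\le3\theta$. By Lemma 6(i), every $z$ with $\Phi_f(z,0)\le3\theta$ belongs to $\mathcal K$. In particular, $y^\circ\in\mathcal K$.

Any such $z$ lies in $\mathcal Q$ by Lemma 6(iii). Both points at which $f$ is evaluated in $\Phi_f(y^\circ,z)$ lie in $\mathcal K_h\times\mathcal K_k$. Therefore

$$\Phi_f(y^\circ,z)\le\Phi_\psi(y^\circ,z)+2\varepsilon\le\delta.$$

The anchor has $g$-gap at most $\theta$, and hence $f$-gap at most $3\theta$. Lemma 5, with $t=3\theta$, gives $\operatorname{Gap}_f(z_{\rm out})\le2\delta$. Multiplying by $m$ and undoing the scaling proves the bound.

**Calls on the two fixed samples.** By Lemma 1(i), we can find a point with $g$-gap at most $\theta/2$. Applying the same result to each variable separately, we can evaluate $\operatorname{Gap}_g$ to the accuracy required in Lemma 1(ii). For the second rounding, $c$ is a suitable starting point. The two roundings therefore take $\kappa n$ calls.

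To implement (6), define

$$q(z)=\langle\xi_j',z\rangle+\frac{|z-x_j|^2}{2\lambda}+\frac\alpha2|z-w|^2.$$

This function separates over the two blocks. Add its first block to $\hat\phi$ and subtract its second block. Lemma 1(i), applied to the resulting game on $\mathcal Q$, uses $\kappa n$ calls to find $y$ with

$$\Phi_{\hat\phi}(y,z)+q(y)-q(z)\le\varepsilon^2/400\qquad(z\in\mathcal Q).$$

Replace $z$ by $y+t(z-y)$, where $t=\varepsilon/200$. Use concavity of $\Phi_{\hat\phi}(y,\cdot)$, together with $|y-z|^2\le200$ and $\lambda^{-1}+\alpha\le1$. This gives

$$\Phi_{\hat\phi}(y,z)+\langle\nabla q(y),y-z\rangle\le\frac{\varepsilon^2}{400t}+100t=\varepsilon,$$

which is (6). The total number of these calls is at most $\kappa nNJ\le m^{0.96}$, and they concern only $I_0$ and $I$.

**Delayed calls.** Forming $H$ and $\hat A$ takes $O(dn)$ calls. Each block of $J$ steps takes $O(m)$ calls for $\bar\Gamma(w)$, and $O(J(b+dn))=O(m)$ calls for the estimators. There are $N$ blocks. ∎

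**Corollary 1.** *Under Assumption 1, for every $\epsilon\in(0,1/2)$, a point with $\operatorname{Gap}_F\le\epsilon\,mBD$ can be found with probability at least $9/10$ using $O(m+\sqrt m/\epsilon)$ oracle calls.*

*Proof.* We may assume $C_1\ge1$. Put $N=\lceil C_1/(\epsilon\sqrt m)\rceil$. If $N\le m^{1/50}$, apply Theorem 1.

Otherwise, apply Lemma 1(i) to the full sum, at a cost of $O(md^2\log(2d/\epsilon))$ calls. In this case, $d^2\le\sqrt N$ and $1/\epsilon\le N\sqrt m\le N^{26}$. The cost is therefore $O(mN)$. ∎

## 4. Worst-Case Examples

We now show that the rate in Theorem 1 cannot be improved by more than a constant factor without further restricting the dimension. The examples are matrix games.

**Theorem 2.** *For each integer $N\ge1$, there is a constant $C_N$ with the following property. Let $m\ge2$ and $p,r\ge C_N\log m$. For every randomized method making at most $mN$ oracle calls, there is an instance of (1) on unit balls, with bi-affine components, $B=3$ and $D=2$, on which*

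$$\operatorname{Gap}_F(z_{\rm out})\ge\frac{BD\sqrt m}{1100N}$$

*with probability at least $1/4$.*

For fixed $N$ and all sufficiently large $m$, there are dimensions satisfying both this hypothesis and Assumption 1.

*Proof.* By fixing the random seed and averaging, it suffices to treat a deterministic method on a random instance.

**The instance.** Put $q=6N$ and $\beta=1/(e\sqrt q)$. Let $d_0=1$, let $d_1$ be a sufficiently large multiple of $\log m$ depending on $N$, and let $d_{l+1}=4q^2d_l$ for $l\ge1$. Then $\sum_{l\le q}d_l\le C_N\log m$. Any further coordinates are unused.

Let $Z_{il}\in\mathbb R^{d_l\times d_{l-1}}$, for $i\le m$ and $l\le q$, have independent $\mathcal N(0,1/d_l)$ entries. The matrices $T_l=m^{-1/2}\sum_iZ_{il}$ have the same distribution as $Z_{il}$. Write $u=(u_1,\dots,u_q)$ and $v=(v_1,\dots,v_q)$, set $u_0=\beta$, and define

$$F_i(u,v)=\sum_{l=1}^q\big\langle v_l,\ Z_{il}u_{l-1}-m^{-1/2}u_l\big\rangle.$$

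Then $F=\sqrt m\sum_l\langle v_l,T_lu_{l-1}-u_l\rangle$.

The Gaussian norm bound [21] states that

$$\Pr\big(\|Z_{il}\|>1+\sqrt{d_{l-1}/d_l}+t\big)\le e^{-d_lt^2/2}.$$

Take $t=1/(2q)$. With probability at least $0.99$, all $Z_{il}$ and $T_l$ have norm at most $1+1/q$. Call such an instance *admissible*. It satisfies the subgradient bound $B=3$.

Put $a_0=1$ and $a_l=T_l\cdots T_1$. On an admissible instance, $(\beta a_1,\dots,\beta a_q)$ is feasible, and hence $F^*=0$. Telescoping and the Cauchy–Schwarz inequality give

$$\operatorname{Gap}_F(u,v)\ge\sqrt m\Big(\sum_l\|T_lu_{l-1}-u_l\|^2\Big)^{1/2}\ge\frac{\sqrt m}{e\sqrt q}\,\|u_q-\beta a_q\|.\tag{13}$$

**The information obtained.** We analyze the Gaussian distribution without conditioning on admissibility. A call to component $i$ is determined by the products $Z_{il}u_{l-1}$ and $Z_{il}^{\mathsf T}v_l$. Reveal these products one at a time, in decreasing order of $l$.

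Given the history, the matrices $Z_{il}$ remain independent. Each is its conditional mean plus a fresh Gaussian matrix projected off the previously queried right and left directions. Let $U_l$ be the conditional mean of $T_l$. By independence, the conditional mean of $a_j$ is $\tilde a_j=U_j\cdots U_1$.

A right product changes $U_l$ by $m^{-1/2}\xi y^{\mathsf T}$, and a left product changes it by $m^{-1/2}y\xi^{\mathsf T}$. In both cases, $y$ is determined by the history and $\|y\|\le1$. The vector $\xi$ is conditionally centered Gaussian, of dimension at most $d_l$, with covariance at most $\mathrm{Id}/d_l$.

There are at most $2mN$ such increments for each $l$. Burkholder's inequality therefore bounds each fixed moment of the Frobenius norm $\|U_l\|_F$ in terms of $N$ alone.

An increment $\delta U_l$, with $l\le j$, changes $\tilde a_j$ by

$$U_j\cdots U_{l+1}\,\delta U_l\,\tilde a_{l-1}.$$

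For a right product with $l=j$, its conditional second moment is at most $\|\tilde a_{j-1}\|^2/m$. In every other case, it is at most

$$\frac{\|\tilde a_{l-1}\|^2}{md_l}\prod_{l<l'\le j}\|U_{l'}\|_F^2.$$

By Hölder's inequality, the expectation of this expression is $O_N(1/(md_1))$.

Let $o_j(t)=\mathbb E\|\tilde a_j\|^2$ after $t$ calls. Orthogonality of martingale increments, together with the order of revelation, gives

$$o_j(t+1)\le o_j(t)+\frac{o_{j-1}(t)}m+O_N\Big(\frac1{md_1}\Big).$$

Here $o_0=1$ and $o_j(0)=0$ for $j\ge1$. Induction on $j$ now yields, for large $d_1$,

$$o_q(mN)\le\frac{N^q}{q!}+O_N(1/d_1)\le(e/6)^6+O_N(1/d_1)\le0.01.$$

**The output.** Let $y$ be a unit vector in the direction of the output block $u_q$, chosen arbitrarily if $u_q=0$. Since $y$ is determined by the history,

$$\mathbb E\langle y,a_q\rangle=\mathbb E\langle y,\tilde a_q\rangle\le0.1.$$

Also, $\|a_q\|^2$ is a product of independent variables $\chi^2_{d_l}/d_l$. Hence $\mathbb E\big|\|a_q\|-1\big|\le0.01$ for large $d_1$.

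Let $\mathcal E$ be the event $\|u_q-\beta a_q\|\le\beta/4$. On $\mathcal E$, we have $\langle y,a_q\rangle\ge\|a_q\|-1/2$. In all cases, $\langle y,a_q\rangle\ge-\|a_q\|$. Taking expectations gives

$$\tfrac32\Pr(\mathcal E)-1.01\le0.1,$$

so $\Pr(\mathcal E)\le0.74$. With probability at least $1/4$, the instance is therefore admissible and $\mathcal E$ fails. In that case, (13) gives

$$\operatorname{Gap}_F(z_{\rm out})\ge\frac{\sqrt m}{24e^2N}\ge\frac{BD\sqrt m}{1100N}.$$

Averaging over the seed and selecting an admissible instance completes the proof. ∎

## 5. Conclusions

When $m\ge(2d)^{C_0}$, a nonsmooth convex–concave finite sum can be solved to duality gap $O(BD\sqrt m/N)$ with $O(mN)$ oracle calls and probability at least $9/10$. For $N\le m^{1/50}$, almost all calls can use one fixed stale value of each player's own variable. This gives a choice of delays with a provable benefit for the problem of [1].

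The result has limitations. The constant $C_0$ is large and has not been optimized, and we obtain no improvement when $m$ is small relative to $d$. The method needs random sampling and function values on a subsample, and it does not address externally imposed delays. The lower bound concerns the duality gap, and its constant $C_N$ is exponential in $N\log N$. Whether the same lower bound holds in dimension polynomial in $N$ and $\log m$ is not settled here.
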